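# From $L^2$ to MGF Score Error under a Log-Sobolev Inequality: One Extra Sample or Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable KL guarantees for the Inexact Langevin Algorithm (ILA) assume that the score error has a small moment generating function (MGF) of some order $r$, whereas score matching controls only the $L^2$ error. We ask when an $L^2$-accurate estimator can be converted into an MGF-accurate one in high dimension. For $L$-smooth targets satisfying a log-Sobolev inequality (LSI) with constant $\alpha<L$, the answer changes exactly at $r_*=\alpha/(8L^2)$. Below $r_*$, one additional sample converts any estimator, at the price of a dimension-free factor. Above $r_*$, there is a family of targets on $\mathbb R^d$ for which a known vector field has $L^2$ error at most $e^{-cd}$, yet every estimator using $e^{cd}$ samples has worst-case MGF error at least $cd$. The orders needed by the ILA guarantees exceed $r_*$ however close $L/\alpha$ is to one.

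## 1 Introduction

Score matching fits a vector field to data in mean square. This is enough for diffusion models [CCL+22], but not for Langevin samplers run for a long time. Wibisono and Yang [WY22] obtained bounds for these samplers that are uniform in time by assuming that the squared score error has a small exponential moment. They verified the assumption for a kernel density estimator (KDE) built from infinitely many samples, and suggested that training may need to control this stronger error. We ask whether post-processing can supply it: *given an $L^2$-accurate score estimator and some further data, can one produce an MGF-accurate estimator?*

### 1.1 Related work

Cao, Chen, Sridharan and Wu [CCSW26] showed that Langevin dynamics can fail for a Gaussian target despite an exponentially small $L^p$ error. Gu, Tian, Yang and Zhu [GTYZ26] showed that no sampler using only the score can work under moment or sub-Weibull assumptions weaker than the MGF assumption. These results concern what can be done with an estimator. They do not say whether an MGF-accurate estimator can be obtained.

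On the statistical side, [WWY24] found the minimax $L^2$ rate for Lipschitz scores of sub-Gaussian distributions, and [LFR+25] treated log-concave densities on the line. Koehler, Lee and Vuong [KLV24] showed that fresh samples make an $L^2$-accurate score usable over a finite time, by serving as initial points. We instead use a fresh sample to change the estimator.

The closest result to our upper bound is an inequality of Aida, Masuda and Shigekawa [AMS94], recalled in Lemma 1. It covers estimators that are already Lipschitz, up to an order that deteriorates with their Lipschitz constant.

### 1.2 Our contribution

We determine the threshold order for dimension-free conversion over the class of targets considered in [WY22]; see Table 1. The upper bound assumes no regularity of the given estimator. The lower bound applies to every procedure, including training with a different loss. Its main step is to construct LSI distributions whose potential has curvature close to $-L$ over distances of order $\sqrt d$, even when $L$ is barely larger than $\alpha$.

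| order | conversion from $L^2$ to MGF error | reference |
|---|---|---|
| $r<\alpha/(8L^2)$ | one extra sample, dimension-free loss | Theorem 1 |
| $r>\alpha/(8L^2)$ | can need $e^{cd}$ samples, even from $L^2$ error $e^{-cd}$ | Theorem 2 |
| $r<1/(2L)$ | no sample needed once the $L^2$ error is below $e^{-Cd}$ | Proposition 1 |

*Table 1: Cost of conversion for $L$-smooth, $\alpha$-LSI targets.*

## 2 Problem setting

### 2.1 Sampling with an estimated score

Let $\nu=e^{-f}$ be a probability density on $\mathbb R^d$ with score $s_\nu=-\nabla f$. For a vector field $s$ and $r>0$, define
$$\mathcal E_0(s,\nu)=\mathbb E_\nu|s-s_\nu|^2,\qquad \mathcal E_r(s,\nu)=\frac1r\log\mathbb E_\nu e^{r|s-s_\nu|^2}.$$
Jensen's inequality gives $\mathcal E_0\le\mathcal E_r$.

The inexact Langevin dynamics (ILD) is $dX_t=s(X_t)\,dt+\sqrt2\,dB_t$, and ILA is its Euler discretization. For an $\alpha$-LSI target, [WY22] bounds the asymptotic KL bias of ILD by $\frac2\alpha\mathcal E_{1/\alpha}(s,\nu)$. The bound for ILA uses $r=9/\alpha$.

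### 2.2 Notations and definitions

We write $H_\nu(\rho)=\mathbb E_\rho\log\frac\rho\nu$ for the KL divergence and $J_\nu(\rho)=\mathbb E_\rho|\nabla\log\frac\rho\nu|^2$ for the relative Fisher information. Matrix norms are operator norms.

**Definition 1** (Target class). $\mathcal F_d$ is the set of densities on $\mathbb R^d$ that are $L$-smooth, meaning that $s_\nu$ is $L$-Lipschitz, and $\alpha$-LSI, meaning that $H_\nu(\rho)\le J_\nu(\rho)/(2\alpha)$ for all $\rho$. Throughout, $0<\alpha<L$ and
$$\kappa=\frac L\alpha,\qquad r_*=\frac{\alpha}{8L^2}.$$

**Definition 2** (Minimax risk). An $n$-sample estimator assigns a vector field $S_z$ to each $z\in(\mathbb R^d)^n$, with $S_z(y)$ jointly measurable. For $\mathcal P\subset\mathcal F_d$ and $r\ge0$,
$$\mathcal R_r(n,\mathcal P)=\inf_S\sup_{\nu\in\mathcal P}\mathbb E_{z\sim\nu^{\otimes n}}\,\mathcal E_r(S_z,\nu).$$

We use three standard facts.

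- If $\nabla^2f\succeq aI$, then $\nu$ is $a$-LSI [BE85].
- If $\nu$ is $\alpha$-LSI, then $W_2^2(\rho,\nu)\le 2H_\nu(\rho)/\alpha$ (Talagrand's inequality) [OV00, BGL01].
- $\mathbb E_\rho u\le H_\nu(\rho)+\log\mathbb E_\nu e^u$ (the Donsker–Varadhan inequality).

## 3 Main results

### 3.1 Conversion below the threshold

We start from a known consequence of LSI.

**Lemma 1** ([AMS94]). *If $\nu$ is $\alpha$-LSI, $s-s_\nu$ is $\Lambda$-Lipschitz and $0<r<\alpha/(2\Lambda^2)$, then*
$$\mathcal E_r(s,\nu)\le\frac{\mathcal E_0(s,\nu)}{1-2r\Lambda^2/\alpha}.$$

For $r<r_*$ it is therefore enough to make the estimator $L$-Lipschitz while keeping it accurate under the unknown $\nu$. One sample suffices for this in every dimension.

**Theorem 1** (One extra sample). *For all $d\ge1$, $n\ge0$, nonempty $\mathcal P\subset\mathcal F_d$ and $0<r<r_*$,*
$$\mathcal R_r(n+1,\mathcal P)\le\frac{12\kappa^2}{1-r/r_*}\,\mathcal R_0(n,\mathcal P).$$

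For example, let $\hat s$ be any measurable vector field, such as a trained network, with $L^2$ error at most $\varepsilon$. Take $n=0$ and $\mathcal P=\{\nu\in\mathcal F_d:\mathcal E_0(\hat s,\nu)\le\varepsilon\}$. Then $\hat s$, $\varepsilon$ and one fresh sample determine an estimator with expected MGF error at most $12\kappa^2\varepsilon/(1-r/r_*)$.

The proof is in Appendix 8.1. It uses minimax duality to reduce to the following Bayesian statement, and it does not give an efficient algorithm.

**Lemma 2.** *Let $\nu_1,\dots,\nu_k\in\mathcal F_d$ have prior weights $\theta_i$. Let $\theta_i(x)$ be the posterior weights given one sample $x$, and put $S_x=\sum_i\theta_i(x)s_{\nu_i}$. Then for every vector field $\hat s$,*
$$\sum_j\theta_j\,\mathbb E_{x\sim\nu_j}\mathcal E_0(S_x,\nu_j)\le12\kappa^2\sum_j\theta_j\,\mathcal E_0(\hat s,\nu_j).$$

### 3.2 Lower bound above the threshold

The value $r_*$ comes from bounding the Lipschitz constant of $s-s_\nu$ by $L+L$. This looks wasteful when $\kappa$ is near one, since at $\kappa=1$ the class contains only translates of one Gaussian. Nevertheless, $r_*$ is optimal for every $\kappa>1$.

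**Theorem 2** (Exponentially many samples). *Let $r>r_*$. There are $c>0$ and $d_0$, depending only on $\alpha,L,r$, with the following property. For each $d\ge d_0$ there are a finite family $\mathcal P\subset\mathcal F_d$ and an $L$-Lipschitz vector field $s_0$ such that:*

1. *$\mathcal E_0(s_0,\nu)\le e^{-cd}$ for every $\nu\in\mathcal P$.*
2. *For every estimator $S$, possibly randomized, that uses $n\le e^{cd}$ samples, there is $\nu\in\mathcal P$ under which $\mathcal E_r(S,\nu)\ge cd$ with probability at least $1-e^{-cd}$.*

By Lemma 1, $s_0$ is also exponentially accurate at every fixed order below $r_*$. We describe the family in Section 6 and prove the theorem in Appendix 8.3.

## 4 Comparing different orders

**Orders needed for sampling.** The orders $1/\alpha$ and $9/\alpha$ used in [WY22] exceed $r_*$ by a factor of at least $8\kappa^2$. The following elementary example shows that a sharper analysis of ILD could not reduce this factor below $4\kappa^2$.

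**Example 1.** Let $\nu=\mathcal N(0,1/\alpha)$. Let $s_R$ equal $s_\nu$ on $[-R,R]$, vanish outside $[-2R,2R]$, and interpolate linearly in between. Then $|s_R-s_\nu|\le\alpha|x|\mathbf 1_{|x|>R}$. By dominated convergence, $\mathcal E_r(s_R,\nu)\to0$ as $R\to\infty$ for each $r<1/(2\alpha)$. However, the invariant density of ILD is constant outside $[-2R,2R]$, so there is no stationary distribution.

**Orders attainable in fixed dimension.** For $r_*<r<1/(2L)$, the obstruction in Theorem 2 is due to the dimension. Clipping the estimator repairs it once its $L^2$ error is below $e^{-Cd}$, so the exponent in part 1 of Theorem 2 has the right order.

**Proposition 1.** *Let $\nu$ be $L$-smooth and $0<r<1/(2L)$. There are $c,C,K>0$, depending only on $r$ and $L$, such that the following holds. If $\mathcal E_0(\hat s,\nu)\le\varepsilon<1$, then the pointwise projection $\tilde s$ of $\hat s$ onto the centered ball of radius $\sqrt{\log(1/\varepsilon)/(8K)}$ satisfies $\mathcal E_r(\tilde s,\nu)\le C^d\varepsilon^c$.*

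The proof is in Appendix 8.2.

## 5 KDE-based score estimator

Let $\hat\rho_t$ be the Gaussian KDE from $n$ samples. Fix $d$ and consider sub-Gaussian targets with Lipschitz score. By [WWY24, Theorem 1], the estimator $\nabla\hat\rho_t/\max(\hat\rho_t,n^{-2})$, with a suitable bandwidth, has expected $L^2$ error at most $n^{-2/(d+4)}\operatorname{polylog}(n)$. LSI implies sub-Gaussianity, so Theorem 1 gives a finite-sample counterpart of the population-level bound in [WY22].

**Corollary 1.** *For fixed $d,\alpha,L$ and $r<r_*$, we have $\mathcal R_r(n,\mathcal F_d)\lesssim n^{-2/(d+4)}\operatorname{polylog}(n)$.*

## 6 Construction of the hard family

We first explain the idea. For Lemma 1 to be sharp with $\Lambda=2L$, two potentials should have curvatures $+L$ and $-L$ along some coordinate. The second distribution should still have Gaussian tails of precision $\alpha$ in that coordinate.

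A nonlinear coordinate makes this possible. Under $\mathcal N(0,I_m/p)$ with $m$ large, a normalized sum $g$ of cubic Hermite polynomials has $|\nabla g|\approx1$ and $\|\nabla^2g\|\approx0$. The smoothness constraint thus treats $g$ like a linear function, but the precision of $g$ is $3p$ rather than $p$. A potential with curvature $h$ along $\nabla g$ therefore gives $g$ precision about $h+2p$. With $p=(\alpha+L)/2$ and $h=-L$, this equals $\alpha$.

We now give the construction. Fix $r>r_*$, choose $\alpha<a<\ell<L$ with $8r\ell^2>a$, and put
$$p=\frac{a+\ell}2,\qquad q=\ell+2p=a+2\ell.$$

**Lemma 3** (One block). *For every $\delta>0$ there are $m$ and a smooth odd function $\phi:\mathbb R^m\to\mathbb R$ with the following properties. Set*
$$F=\tfrac p2|x|^2+\tfrac{\ell-p}2\phi^2,\qquad\beta\propto e^{-F},\qquad\zeta=\Delta\phi-\langle\nabla F,\nabla\phi\rangle+q\phi.$$
*Then $\phi$, $\nabla^2\phi$ and $\zeta$ are bounded, and*
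$$|\nabla\phi|\le1,\qquad|\phi|\,\|\nabla^2\phi\|\le\delta,\qquad\mathbb E_\beta|\nabla\phi|^2\ge1-\delta,\qquad\mathbb E_\beta\zeta^2\le\delta^2.$$

**The profile.** Let $w$ be smooth and vanish on $(-\infty,1]$. Require $-2\ell\le w''\le0$ everywhere, $w''=-2\ell$ on $[2,t_*]$, and $w''=0$ beyond $t_*+1$. The function $U(t)=qt^2/2+w(t)$ is $a$-strongly convex with minimum $U(0)=0$, so
$$U(t)\ge at^2/2,\qquad U'(t)^2\ge2aU(t).\tag{1}$$
As $t_*\to\infty$ we have $w'(t_*)^2\sim4\ell^2t_*^2$ and $U(t_*)\sim at_*^2/2$. Since $8r\ell^2>a$, we can fix $t_*$ with
$$r\,w'(t_*)^2-U(t_*)\ge2.\tag{2}$$

**The family.** Given $\delta$, take $m$ and $\phi$ from Lemma 3, and set
$$N=\lfloor d/m\rfloor,\qquad\sigma=\frac{\delta}{1+\|\phi\|_\infty^3+\|\nabla^2\phi\|_\infty+\|\zeta\|_\infty},\qquad b=\sigma\sqrt N.$$
Let $\nu_0=\beta^{\otimes N}\otimes\mathcal N(0,I_{d-mN}/p)$, with blocks $x_1,\dots,x_N\in\mathbb R^m$. For $v\in\{\pm1\}^N$ define
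$$G_v(x)=\frac1{\sqrt N}\sum_{i=1}^Nv_i\phi(x_i),\qquad W(z)=b^2w(z/b),\qquad\nu_v=\frac1Ze^{-W(G_v)}\nu_0.$$
The constant $Z$ does not depend on $v$, because $\phi$ is odd and $\beta$ is even.

In the next three lemmas, $\delta$ is a sufficiently small constant depending on $\alpha,L,r$, and $N$ is then sufficiently large.

**Lemma 4.** *The densities $\nu_0$ and $\nu_v$ are $L$-smooth. Moreover $1\le Z\le1+e^{-ab^2/4}$, and*
$$\mathrm{TV}(\nu_v,\nu_0)\le e^{-ab^2/4},\qquad\mathcal E_0(s_{\nu_0},\nu_v)\le e^{-ab^2/5}.$$

**Lemma 5.** *Each $\nu_v$ is $\alpha$-LSI.*

**Lemma 6.** *There is $c_1>0$, independent of $N$, such that every vector field $s$ satisfies $\mathcal E_r(s,\nu_v)\ge b^2/r$ for all but a fraction $e^{-c_1N}$ of the vectors $v$.*

Lemma 5 is the main difficulty. A bounded-perturbation argument would lose a factor exponential in $d$, and we can afford only a factor close to one. We cut space into slabs on which $G_v$ is almost constant, and compare $\nu_v$ on each slab with a log-concave product measure. This follows the two-scale idea of [GOVW09] and uses the IMS localization formula [Sim83]. The link between LSI constants and gradient inequalities such as (1) is known in low-temperature and mean-field limits [CS24, DGR26].

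**Remark 1.** The hard targets cannot all be log-concave when $r<4r_*$. Two log-concave $L$-smooth targets have scores that differ by an $L$-Lipschitz map, so for such families the proof of Theorem 1 works up to order $4r_*$.

## 7 Conclusion and discussion

For smooth LSI targets, MGF error of order below $\alpha/(8L^2)$ is statistically equivalent to $L^2$ error, up to one sample and a dimension-free factor. At every larger order the two are exponentially separated.

The lower bound concerns the MGF assumption, and does not say that sampling is hard. In our family, ILD with drift $s_{\nu_0}$ converges to $\nu_0$, and $H_{\nu_v}(\nu_0)\le\log Z$ is exponentially small. Yet for any estimator learned from polynomially many samples, the MGF bound on the bias is at least of order $d$ in the worst case.

We have not settled the endpoint $r=r_*$. We also do not know whether the factor $\kappa^2$ in Theorem 1 is necessary, or whether the conversion can be computed efficiently.

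## References

[AMS94] S. Aida, T. Masuda, and I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.*, 126, 1994.

[BE85] D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[BGL01] S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

[CCL+22] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score. arXiv:2209.11215.

[CCSW26] D. Y. Cao, A. Y. Chen, K. Sridharan, and Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.

[CS24] S. Chewi and A. J. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant. Preprint, 2024.

[DGR26] M. G. Delgadino, R. S. Gvalani, and M. Rosenzweig. The mean-field limit of the log Sobolev constant. arXiv:2612.41399.

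[GOVW09] N. Grunewald, F. Otto, C. Villani, and M. G. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

[GTYZ26] A. Gu, K. Tian, H. Yang, and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004.

[KLV24] F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.

[LFR+25] R. M. Lewis, O. Y. Feng, H. W. J. Reeve, M. Xu, and R. J. Samworth. Learning the score under shape constraints. arXiv:2512.14624.

[Neg22] J. Negrea. *Approximations and scaling limits of Markov chains with applications to MCMC and approximate inference*. PhD thesis, University of Toronto, 2022.

[OV00] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

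[Rot85] O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 64, 1985.

[Sim83] B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré A*, 38, 1983.

[WWY24] A. Wibisono, Y. Wu, and K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

[WY22] A. Wibisono and K. Y. Yang. Convergence in KL divergence of the inexact Langevin algorithm with application to score-based generative models. arXiv:2211.01512.

## 8 Appendix

### 8.1 Proof of Theorem 1

#### 8.1.1 Proof of Lemma 1

We recall the argument. Let $u=\min(|s-s_\nu|,M)$ and $\Psi(r)=\log\mathbb E_\nu e^{ru^2}$. Applying LSI to $\rho\propto e^{ru^2}\nu$ gives $r\Psi'-\Psi\le\frac{2\Lambda^2}\alpha r^2\Psi'$. Hence $(\frac1r-\frac{2\Lambda^2}\alpha)\Psi(r)$ is nonincreasing. Its limit at $r=0$ is $\mathbb E_\nu u^2$. Now let $M\to\infty$. ∎

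#### 8.1.2 Proof of Lemma 2

Write $s_i=s_{\nu_i}$, $\bar\nu=\sum_i\theta_i\nu_i$ and $\varepsilon=\sum_i\theta_i\mathcal E_0(\hat s,\nu_i)$. We use the standard device of drawing twice from the posterior. Let $X\sim\bar\nu$ and, given $X$, let $I,I'$ be independent with law $(\theta_i(X))_i$.

We have $s_{\bar\nu}(X)=\mathbb E[s_I(X)\mid X]$, and the conditional mean minimizes squared error. Therefore
$$\mathbb E|s_I(X)-s_{\bar\nu}(X)|^2\le\varepsilon,\qquad\mathbb E|s_I(X)-s_{I'}(X)|^2\le2\varepsilon.\tag{3}$$
Given $(I,I')=(i,j)$, the point $X$ has density $\mu_{ij}\propto\nu_i\nu_j/\bar\nu$, and $\nabla\log(\mu_{ij}/\nu_j)=s_i-s_{\bar\nu}$. By Talagrand's inequality, LSI and (3),
$$\mathbb E\,W_2^2(\mu_{II'},\nu_{I'})\le\alpha^{-2}\,\mathbb E\,J_{\nu_{I'}}(\mu_{II'})\le\varepsilon/\alpha^2.$$
Since $s_i-s_j$ is $2L$-Lipschitz,
$$\|s_i-s_j\|_{L^2(\nu_j)}\le\|s_i-s_j\|_{L^2(\mu_{ij})}+2L\,W_2(\mu_{ij},\nu_j).$$
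Minkowski's inequality and (3) now give
$$\mathbb E\,\mathcal E_0(s_I,\nu_{I'})\le(\sqrt2+2\kappa)^2\varepsilon\le12\kappa^2\varepsilon.$$
Finally $S_X=\mathbb E[s_I\mid X,I']$, so the claim follows from Jensen's inequality. ∎

#### 8.1.3 Proof of Theorem 1

Let $\hat s$ be an $n$-sample estimator with worst-case $L^2$ risk $\varepsilon$ on $\mathcal P$, and put $M=12\kappa^2\varepsilon$. Let $\mathcal K$ be the closure, under locally uniform convergence, of the convex hull of $\{s_\nu:\nu\in\mathcal P\}$. Its members are $L$-Lipschitz.

Call an $(n+1)$-sample estimator with values in $\mathcal K$ a *rule*. Write $R(S,\nu)$ for its expected $L^2$ error, which is convex in $S$. By Lemma 1 with $\Lambda=2L$, it suffices to find a rule with $R(S,\nu)\le M$ for all $\nu\in\mathcal P$.

Choose a sequence $\nu_1,\nu_2,\ldots$ that is dense in $\mathcal P$ for locally uniform convergence of $(\nu,s_\nu)$. Fix $k$ and a prior $\theta$ on its first $k$ terms. Condition on the first $n$ samples, apply Lemma 2 with the resulting posterior weights, and average. This shows that the posterior mean of the score is a rule with
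$$\sum_{j\le k}\theta_jR(S,\nu_j)\le M.\tag{4}$$
All $k$ risks of this rule are finite, since each $\nu_j$ has finite second moment.

The set of vectors in $\mathbb R^k$ that dominate $(R(S,\nu_j))_{j\le k}$ for some rule is convex and upward closed. If it omitted $(M+1/k)\mathbf 1$, a separating hyperplane would give a prior contradicting (4). So some rule $S^k$ has $R(S^k,\nu_j)\le M+1/k$ for all $j\le k$.

The functions $(z,y)\mapsto S^k_z(y)$ are bounded in $L^2(\nu_1^{\otimes(n+2)})$. By weak compactness and Mazur's lemma, there are rules $\tilde S^k\in\operatorname{conv}\{S^k,S^{k+1},\dots\}$ that converge in this space. Along a subsequence, $\tilde S^k_z$ converges in $L^2(\nu_1)$ for almost every $z$. The common Lipschitz bound makes this convergence locally uniform.

The limit, set to $s_{\nu_1}$ on the exceptional null set, is a rule $S$. Fatou's lemma gives $R(S,\nu_j)\le M$ for every $j$. A second application, along $\nu_j\to\nu$, gives $R(S,\nu)\le M$ for every $\nu\in\mathcal P$. ∎

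### 8.2 Proof of Proposition 1

Choose $\eta>0$ with $r'=r(1+\eta)^2<1/(2L)$, and let $K=r(1+1/\eta)^2$. Smoothness gives the known bound $\mathbb E_\nu e^{\langle y,s_\nu\rangle}\le e^{L|y|^2/2}$ [Neg22], because
$$1=\int\nu(x+y)\,dx\ge e^{-L|y|^2/2}\,\mathbb E_\nu e^{\langle y,s_\nu\rangle}.$$
Averaging over $y\sim\mathcal N(0,2r'I)$ yields $\mathbb E_\nu e^{r'|s_\nu|^2}\le(1-2r'L)^{-d/2}$.

Let $R$ be the clipping radius. Then $|\tilde s-s_\nu|\le A+B$, where $A=\min(|\hat s-s_\nu|,2R)$ and $B=(|s_\nu|-R)_+$. Considering the cases $A\le\eta B$ and $A>\eta B$ shows that $r(A+B)^2\le\max(KA^2,r'B^2)$. Hence
$$e^{r|\tilde s-s_\nu|^2}-1\le Ke^{4KR^2}|\hat s-s_\nu|^2+e^{-r'R^2}e^{r'|s_\nu|^2}.$$
Taking expectations gives $r\mathcal E_r(\tilde s,\nu)\le K\varepsilon^{1/2}+(1-2r'L)^{-d/2}\varepsilon^{r'/(8K)}$. ∎

### 8.3 Proof of Theorem 2

We need one auxiliary result. The usual way to remove the defect from an LSI [Rot85] adds a multiple of the Poincaré constant, which we cannot afford. A small enough defect can be removed almost without loss. Write $\operatorname{Ent}(X)=\mathbb E\Phi(X)-\Phi(\mathbb EX)$, where $\Phi(x)=x\log x-x+1$.

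**Lemma 7.** *For each $\eta\in(0,1/6)$ there is $D>0$, depending only on $\eta$, with the following property. Suppose a probability measure satisfies*
$$\operatorname{Ent}(u^2)\le A\,\mathbb E|\nabla u|^2+D\,\mathbb Eu^2$$
*for all bounded Lipschitz $u$. Then $\operatorname{Ent}(u^2)\le\frac A{1-6\eta}\mathbb E|\nabla u|^2$ for all such $u$.*

#### 8.3.1 Proof of Lemma 7

Let $\psi(z)=\Phi((1+z)^2)$ and $k(z)=\psi(z)/z^2\ge0$. We have $\psi(0)=\psi'(0)=0$, and $\psi''(z)=4+4\log(1+z)$ for $z>-1$. So $k$ is increasing on $[-1,\infty)$, with $k(0)=2$. Also $k(z)\to\infty$ as $z\to-\infty$.

Choose $M>1$ such that $k\ge2-2\eta$ outside $[-M,-1/M]$. Put $n=\lceil1/\eta\rceil$, $V_0=\eta M^{-6n}$ and $D=\eta V_0/2$.

We may assume that $u=1+g\ge0$, with $\mathbb Eg=0$ and $V=\mathbb Eg^2>0$. Jensen's inequality gives $\operatorname{Ent}(u^2)\ge(1+V)\log(1+V)\ge V$. It therefore suffices to prove
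$$\operatorname{Ent}(u^2)\le A\,\mathbb E|\nabla g|^2+6\eta V.$$
If $V\ge V_0$, this follows from $D(1+V)\le\eta V$.

Suppose $V<V_0$, and let $\lambda_i=M^{3i}\sqrt{V_0/V}$ for $1\le i\le n$. The events $\{\lambda_ig\in[-M,-1/M]\}$ are disjoint, so one of them contributes at most $\eta V$ to $\mathbb Eg^2$. Call its multiplier $\lambda$. Then $\lambda\ge1$ and $V_0\le\lambda^2V\le\eta$.

Where $g\ge0$ we have $k(g)\le k(\lambda g)$. Where $g<0$ we have $k(g)\le2$, which is at most $k(\lambda g)+2\eta$ outside the chosen event. Thus
$$\operatorname{Ent}(u^2)\le\mathbb E\psi(g)\le\lambda^{-2}\,\mathbb E\psi(\lambda g)+4\eta V.$$
Apply the hypothesis to $1+\lambda g$ and use $\Phi(1+x)\le x^2/2$ for $x\ge0$:
$$\lambda^{-2}\,\mathbb E\psi(\lambda g)\le A\,\mathbb E|\nabla g|^2+\frac{2D}{\lambda^2}+\frac{\lambda^2V^2}2\le A\,\mathbb E|\nabla g|^2+\frac32\eta V.\qquad∎$$

#### 8.3.2 Proof of Lemma 3

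Let $\gamma=\mathcal N(0,1/p)$, and write $\mathcal A=\Delta-p\langle x,\nabla\rangle$ in any dimension. Fix a small $\eta>0$. In this proof, $O(\cdot)$ hides constants depending only on $a$ and $\ell$, and $o(1)$ refers to $m\to\infty$ with $\eta$ fixed.

The polynomial $px^3-3x$ is an eigenfunction of $\mathcal A$ with eigenvalue $-3p$. Multiplying it by a wide even cutoff and normalizing gives an odd $h\in C_c^\infty(\mathbb R)$ with
$$\mathbb E_\gamma h'^2=1,\qquad\|\mathcal Ah+3ph\|_{L^2(\gamma)}\le\eta.$$
The Gaussian Poincaré inequality gives $\mathbb E_\gamma h^2\le1/p$. On $\mathbb R^m$ put
$$g=\frac1{\sqrt m}\sum_ih(x_i),\qquad y=|\nabla g|^2=\frac1m\sum_ih'(x_i)^2.$$
Uniformly in $x$, the quantities $\|\nabla^2g\|$, $|\nabla y|$ and $\|\nabla^2y\|$ are $o(1)$. The functions $y$ and $\mathcal Ay$ are bounded uniformly in $x$ and $m$.

Choose a smooth, odd, bounded $\tau$ with $\tau(t)=t$ for $|t|\le1/\eta$, $0\le\tau'\le1$ and $|t\tau''(t)|\le\eta$. This is possible because $\int^\infty dt/t$ diverges. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ up to $1+\eta$ and to $0$ from $1+2\eta$ on. Define the odd function
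$$\phi=(1-\eta)\,\chi(y)\,\tau(g).$$

*Pointwise bounds.* For fixed $m$, the functions $\phi$, $\nabla^2\phi$ and $\zeta$ are bounded. Uniformly in $x$,
$$|\nabla\phi|\le(1-\eta)\sqrt{1+2\eta}+o(1),\qquad\nabla^2\phi=(1-\eta)\chi(y)\tau''(g)\nabla g\nabla g^\top+o(1).$$
Since $|\phi|\le\min(|g|,\|\tau\|_\infty)$, for large $m$ we get $|\nabla\phi|\le1$ and $|\phi|\|\nabla^2\phi\|\le2\eta$.

*Mean-square bounds.* Under $\gamma^{\otimes m}$, $y\to1$ in probability. Also $g$ converges in law, with bounded fourth moments, to a centered Gaussian of variance at most $1/p$.

The terms of $\mathcal A\phi$ that contain a derivative of $\chi$ are bounded uniformly in $m$ and vanish for $y\le1+\eta$. Hence, in $L^2(\gamma^{\otimes m})$,
$$\mathcal A\phi=(1-\eta)\chi(y)\big(\tau'(g)\mathcal Ag+\tau''(g)y\big)+o(1).$$
Here $|\tau''|\le\eta^2$, and $\|\mathcal Ag+3pg\|_2\le\eta$ because the summands are independent and centered.

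Let $\Omega=\{|g|<1/\eta,\ |y-1|<\eta\}$. On $\Omega$ we have $\phi=(1-\eta)g$ and $|\nabla\phi|^2=1+O(\eta)$. Moreover $\mathbb E[(1+|g|)^2;\Omega^c]=O(\eta^2)+o(1)$. So for large $m$, each of
$$\phi-g,\qquad|\nabla\phi|^2-1,\qquad\phi|\nabla\phi|^2-g,\qquad\mathcal A\phi+3pg$$
has $L^2(\gamma^{\otimes m})$ norm $O(\eta)$. Since $q=3p+(\ell-p)$, the same holds for
$$\zeta=\mathcal A\phi-(\ell-p)\phi|\nabla\phi|^2+q\phi.$$
Finally, Jensen's inequality gives $d\beta/d\gamma^{\otimes m}\le e^{(\ell-p)/(2p)}\le e^{1/2}$. The same bounds therefore hold under $\beta$, and we take $\eta$ small in terms of $\delta$. ∎

#### 8.3.3 Proof of Lemma 4

We first collect estimates that are also used for Lemmas 5 and 6. Fix $v$ and write $G=G_v$, $\nu=\nu_v$. Put
$$B=\|w'\|_\infty,\qquad K=\frac{B^2}{(\sqrt{a+p}-\sqrt{2a})^2},\qquad t_1=\max\{t_*,\ B/q,\ 1+\sqrt{2K/a}\}.$$
From now on, $O(\cdot)$ hides constants that depend only on $a,\ell,w$. In particular, they do not depend on $\delta$, $\phi$ or $N$.

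By Lemma 3 and the choice of $\sigma$,
$$\nabla^2F=pI+(\ell-p)\nabla\phi\nabla\phi^\top+O(\delta),\qquad|\nabla G|\le1,\qquad b\|\nabla^2G\|\le\delta.\tag{5}$$
So $\nu_0$ is $\frac{a+p}2$-LSI. For $0\le t\le t_1$, the product measure
$$P_t\propto e^{qtbG}\nu_0$$
has a potential with Hessian at least $(p-O(\delta))I$, and is therefore $a$-LSI.

By symmetry, $\mathbb E_\beta\phi=\mathbb E_\beta\zeta=0$. Integration by parts gives $q\,\mathbb E_\beta\phi^2=\mathbb E_\beta|\nabla\phi|^2+\mathbb E_\beta[\phi\zeta]$, so $\mathbb E_\beta\phi^2=1/q+O(\delta)$.

The even function $\lambda\mapsto\log\mathbb E_\beta e^{\lambda\phi}$ has third derivative bounded by $8\|\phi\|_\infty^3$. Its second derivative is thus $1/q+O(\delta)$ for $|\lambda|\le qt_1\sigma$. Summing over blocks,
$$\log\mathbb E_{\nu_0}e^{qtbG}=\tfrac12qt^2b^2+O(\delta b^2),\qquad\mathbb E_{P_t}G=tb+O(\delta b).\tag{6}$$
Consequently,
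$$\log\frac{P_t}{e^{-W(G)}\nu_0}=b^2U(t)+O(\delta b^2)\qquad\text{wherever }G=tb+O(\delta b).\tag{7}$$

*Smoothness.* Let $D$ be the block diagonal matrix with blocks $\nabla\phi(x_i)\nabla\phi(x_i)^\top$, extended by zero. By Cauchy–Schwarz, $\nabla G\nabla G^\top\preceq D\preceq I$. By (5) and $|W'|\le Bb$,
$$-\nabla^2\log\nu=pI+(\ell-p)D+W''(G)\nabla G\nabla G^\top+O(\delta).$$
Since $-2\ell\le W''\le0$, the main term is at most $\ell I$ and at least $pI-(\ell+p)D\succeq-\ell I$. As $\ell<L$, the density $\nu$ is $L$-smooth for small $\delta$. The same computation applies to $\nu_0$.

*Closeness.* Cover $\{G\ge b\}$ by $O(1/\delta)$ slabs $\{|G-tb|\le\delta b\}$ with $1\le t\le t_1$, together with the set $\{G\ge t_1b\}$. On each slab, (1) and (7) give
$$e^{-W(G)}\nu_0\le e^{-ab^2/2+O(\delta b^2)}P_t.$$
The same bound holds on the last set with $t=t_1$, because $z\mapsto qt_1bz+W(z)$ is nondecreasing. Hence
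$$\mathbb E_{\nu_0}[e^{-W(G)};\,G\ge b]\le e^{-ab^2/4}.$$
Since $W\le0$ everywhere and $W=0$ below $b$, this proves the bound on $Z$. The total variation bound follows from $\nu\ge\nu_0/Z$. Finally, $|s_{\nu_0}-s_\nu|\le Bb\,\mathbf 1_{G\ge b}$, so $\mathcal E_0(s_{\nu_0},\nu)\le B^2b^2e^{-ab^2/4}\le e^{-ab^2/5}$. ∎

#### 8.3.4 Proof of Lemma 5

We work with probability densities $\rho=u^2\nu$, where $u$ is Lipschitz and compactly supported. General test functions follow by the usual approximation. Define the convex functional
$$\tilde H(\rho)=H_{\nu_0}(\rho)+\mathbb E_\rho W(G)=H_\nu(\rho)-\log Z.$$
Fix $a'\in(\alpha,a)$. We claim that, for small $\delta$,
$$J_\nu(\rho)\ge2a'\tilde H(\rho)\tag{8}$$
whenever $\rho$ is supported in $\{G\le b\}$ or in a slab $\{|G-tb|\le\delta b\}$ with $t\ge1/2$. Write $H_0=H_{\nu_0}(\rho)$, and note that $\tilde H(\rho)\le H_0$.

*Case 1: $\rho$ is supported in $\{G\le b\}$.* There $W'(G)=0$, so $J_\nu(\rho)=J_{\nu_0}(\rho)\ge2aH_0$.

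*Case 2: $H_0\ge Kb^2$.* By the triangle inequality, LSI for $\nu_0$ and the choice of $K$,
$$\sqrt{J_\nu(\rho)}\ge\sqrt{(a+p)H_0}-Bb\ge\sqrt{2aH_0}.$$

*Case 3: $\rho$ is supported in a slab and $H_0<Kb^2$.* The function $G$ is $1$-Lipschitz and centered under $\nu_0$. Talagrand's inequality gives $\mathbb E_\rho G\le b\sqrt{2K/a}$, so $t\le t_1$.

We have $|\nabla G|^2=\frac1N\sum_i|\nabla\phi(x_i)|^2$, with each summand in $[0,1]$. The KL divergences of the block marginals of $\rho$ from $\beta$ sum to at most $H_0$. By Pinsker's inequality and $\sigma\le\delta$,
$$1\ge\mathbb E_\rho|\nabla G|^2\ge1-\delta-\sqrt{H_0/(2N)}\ge1-O(\delta).\tag{9}$$
Next consider the residual
$$Y=\Delta G+\langle s_{\nu_0},\nabla G\rangle+qG=\frac1{\sqrt N}\sum_iv_i\zeta(x_i).$$
We have $\sigma\|\zeta\|_\infty\le\delta$, and $e^z\le1+z+z^2$ for $|z|\le1$. Thus $\log\mathbb E_{\nu_0}e^{\pm bY/\delta}\le N(\sigma/\delta)^2\,\mathbb E_\beta\zeta^2\le b^2$. The Donsker–Varadhan inequality gives
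$$|\mathbb E_\rho Y|\le(K+1)\delta b.\tag{10}$$
Let $\xi=\nabla\log(\rho/P_t)$. Integration by parts, (9) and (10) show that $\xi$ is almost orthogonal to $\nabla G$:
$$\mathbb E_\rho\langle\xi,\nabla G\rangle=\mathbb E_\rho\big[qG-Y-qtb|\nabla G|^2\big]=O(\delta b).$$
Put $Q=H_{P_t}(\rho)+b^2U(t)$, so that $Q\ge ab^2/8$ by (1). Expand the square, then use LSI for $P_t$ and (1):
$$\mathbb E_\rho|\xi+bU'(t)\nabla G|^2=J_{P_t}(\rho)+b^2U'(t)^2+O(\delta b^2)\ge2aQ-O(\delta b^2).$$
On the slab,
$$\nabla\log\frac\rho\nu=\xi+\big(qtb+W'(G)\big)\nabla G=\xi+bU'(t)\nabla G+O(\delta b).$$
Since $b^2=O(Q)$, the triangle inequality gives $J_\nu(\rho)\ge(1-O(\delta))\,2aQ$. On the other hand, (7) gives $\tilde H(\rho)=Q+O(\delta b^2)=(1+O(\delta))Q$. This proves (8).

*Combining the slabs.* Take Lipschitz functions $\chi_0,\chi_1,\ldots$ on $\mathbb R$ with $\sum_j\chi_j^2=1$ and $\sum_j\chi_j'^2\le\pi^2/(4\delta^2)$. We require $\chi_0$ to be supported in $(-\infty,\frac12+\delta]$, and $\chi_j$ within distance $\delta$ of $\frac12+j\delta$ for $j\ge1$. Overlapping cosine arcs have these properties.

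For an arbitrary $\rho=u^2\nu$, write $\chi_j(G/b)^2\rho=m_j\rho_j$ with $\rho_j$ a probability density, omitting terms of zero mass. Then $\rho=\sum_jm_j\rho_j$, and (8) applies to each $\rho_j$. The cross terms in $\sum_j|\nabla(\chi_j(G/b)u)|^2$ cancel, so
$$\sum_jm_jJ_\nu(\rho_j)\le J_\nu(\rho)+\frac{\pi^2}{\delta^2b^2}.$$
By convexity of $\tilde H$,
$$H_\nu(\rho)\le\frac{J_\nu(\rho)}{2a'}+\frac{\pi^2}{2a'\delta^2b^2}+\log Z.$$
The last two terms tend to zero as $N\to\infty$. Choose $\eta$ with $(1-6\eta)a'\ge\alpha$. For large $N$, Lemma 7 applies with $A=2/a'$ and shows that $\nu$ is $\alpha$-LSI. ∎

#### 8.3.5 Proof of Lemma 6

Let $e=s-s_{\nu_0}$. Put $\omega=e/|e|$, with $\omega=0$ where $e=0$. We have $s-s_{\nu_v}=e+W'(G_v)\nabla G_v$. Projecting orthogonally to $\omega$ gives
$$|s-s_{\nu_v}|^2\ge W'(G_v)^2\big(|\nabla G_v|^2-\langle\omega,\nabla G_v\rangle^2\big).\tag{11}$$
Let $P^v$ be the measure $P_{t_*}$ associated with $v$. Draw $V$ uniformly from $\{\pm1\}^N$, and then draw $X\sim P^V$. We claim that, for some $c_2>0$ independent of $s$ and $N$, the following hold with probability at least $1-e^{-c_2N}$:
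$$G_V(X)=t_*b+O(\delta b),\qquad|\nabla G_V(X)|^2\ge1-O(\delta),\qquad\langle\omega(X),\nabla G_V(X)\rangle=O(\delta).\tag{12}$$

Given $V$, the blocks are independent, and each has density $1+O(\delta)$ relative to $\beta$. The first two statements therefore follow from (6), Lemma 3 and Hoeffding's inequality.

For the third, condition on $X$ instead. The normalizing constant of $P^v$ does not depend on $v$, so the signs $V_i$ are independent with means $\tanh(qt_*\sigma\phi(X_i))=O(\delta)$. The inner product equals $N^{-1/2}\sum_iV_iz_i$, where $z_i=\langle\omega_i(X),\nabla\phi(X_i)\rangle$ and $\sum_iz_i^2\le1$. Its conditional mean is $O(\delta)$. By Hoeffding's inequality, it deviates from that mean by more than $\delta$ with probability at most $2e^{-\delta^2N/2}$. This proves the claim.

By Markov's inequality, for all but a fraction $2e^{-c_2N}$ of the vectors $v$, the set where (12) holds has $P^v$-measure at least $1/2$. Integrate over this set and use (7), (11) and (2):
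$$\mathbb E_{\nu_v}e^{r|s-s_{\nu_v}|^2}\ge\frac1{2Z}\exp\Big(b^2\big[r\,w'(t_*)^2-U(t_*)-O(\delta)\big]\Big)\ge e^{b^2}.$$
The lemma follows with $c_1=c_2/2$. ∎

#### 8.3.6 Proof of Theorem 2

Fix $\delta$ small enough for Lemmas 4–6. Then $m$ and $\sigma$ depend only on $\alpha,L,r$, so $N$ and $b^2$ are both of order $d$. Let $\mathcal P=\{\nu_v:v\in\{\pm1\}^N\}$ and $s_0=s_{\nu_0}$. Lemmas 4 and 5 give $\mathcal P\subset\mathcal F_d$ and part 1.

For part 2, let $V$ be uniform. If $S$ is run on samples from $\nu_0$, its output is independent of $V$. Lemma 6 then bounds the probability of $\{\mathcal E_r(S,\nu_V)<b^2/r\}$ by $e^{-c_1N}$. By Lemma 4, drawing the $n$ samples from $\nu_V$ instead changes this probability by at most $ne^{-ab^2/4}$. Hence some $v$ satisfies
$$\mathbb P_{\nu_v}\big(\mathcal E_r(S,\nu_v)<b^2/r\big)\le e^{-c_1N}+ne^{-ab^2/4}.$$
For small enough $c$ and large $d$, we have $b^2/r\ge cd$, and the right side is at most $e^{-cd}$ whenever $n\le e^{cd}$. ∎
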